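\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Distributed Optimization of a Convex Sum of Non-Convex Functions: The Price of Losing Gradient Lipschitzness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gade and Vaidya showed that agents can minimize a convex sum of non-convex functions if the local gradients are Lipschitz. We determine what this assumption is worth to deterministic algorithms in high dimension. There are $S$ agents, with gradients bounded by one on the unit ball. In every round the network is connected and all but $t$ agents form a clique. For a small target error $\eps\ge 16t/S$, convex local functions need only $O(\eps^{-2})$ rounds and gradient evaluations per agent. If only the sum is convex and no Lipschitz constant is given, the optimal total of these two costs is $\Theta(t\eps^{-2})$, even with unrestricted messages. At fixed accuracy this can be linear in the number of agents. If the Lipschitz constant $N$ exceeds a fixed power of $S/\eps$, and $t\le S^{0.99}$, the optimal total is $\Theta(\eps^{-2}\min\{t,\log N/\log S\})$. The lower bound shows that agents must agree on where to evaluate their gradients, and that a topological obstruction makes this agreement expensive.
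\end{abstract}

\section{Introduction}

In distributed optimization, $S$ agents minimize $f=\frac1S\sum_{J=1}^S f_J$, where only agent $J$ can evaluate $f_J$. Gade and Vaidya \cite{GV} proved that the consensus and projected gradient method of \cite{RNV} converges over time-varying networks when $f$ is convex and the $f_J$ are not. In exchange for local convexity they assume that every $\nabla f_J$ is Lipschitz. This report asks whether a better algorithm could do without that assumption.

For convex Lipschitz $f_J$, the complexity is well understood \cite{AS,Scaman,KBGF}. In particular, $O(\eps^{-2})$ subgradients per agent suffice over time-varying networks, with no smoothness at all \cite{KBGF}. For non-convex $f_J$, several standard methods can diverge without Lipschitz gradients \cite{Hong}. When the sum is smooth and strongly convex, repeated consensus steps make the dependence on the local Lipschitz constant logarithmic \cite{Mudag}, and such a logarithm was recently shown to be necessary for linear-span methods \cite{KKRY,YK}. These are the closest lower bounds we know. Their extra factor is the diameter of an expander, so it is at most of order $\log S$.

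We prove that the extra factor can be linear in $S$, for all deterministic algorithms, on networks that are almost complete. Suppose that gradients are bounded by one on the unit ball, and that in every round the graph is connected and has a clique of $S-t$ agents. Let $\eps\ge16t/S$ be small and let the dimension be at least a constant times $St/\eps^2$. Define the cost as the number of rounds plus the average number of gradient evaluations per agent. The optimal deterministic cost of bringing $S-t$ agents to error $\eps$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Objective functions & Optimal cost\\
\hline
Every $f_J$ convex & $O(\eps^{-2})$\\
Convex sum, $N$-Lipschitz gradients & $\Theta(\eps^{-2}\min\{t,\log N/\log S\})$\\
Convex sum, no given Lipschitz constant & $\Theta(t\,\eps^{-2})$\\
\hline
\end{tabular}
\end{center}
The middle row assumes that $t\le S^{0.99}$ and that $N$ exceeds a fixed power of $S/\eps$. By the first row, no construction with convex local functions, and hence none of the kind used in \cite{AS,Scaman,KBGF,YK}, can force more than $O(\eps^{-2})$ here. Our hard instances are infinitely differentiable and satisfy all the assumptions of \cite{GV}.

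The proof draws on several earlier ideas. Subdividing a space of executions is the standard approach to set agreement \cite{BG,HS,SZ,CHLT}, and related chain arguments treat moving link failures \cite{SW} and approximate agreement \cite{Fekete}. The covering theorem of Fan \cite{Fan} has been sharpened and applied to list-replicable learning in \cite{CCMY}. We also use random ball carving \cite{Bartal}, a rotating star \cite{KGGR}, the smoothed maximum of linear functions \cite{NY,GN}, and the device of altering a function near the queries of a deterministic algorithm \cite{Jordan}. What is new is a lower bound for approximate agreement with lists (Lemma~\ref{lem:disagree}), and a convex sum whose minimization requires $\Omega(\eps^{-2})$ such agreements in succession (Lemma~\ref{lem:hard} and Theorem~\ref{thm:lower}).

\subsection{Motivating Example -- Gradients at Different Points}

Let $f(x)=x$ on $[-1,1]$. Suppose that agent $J$ evaluates its derivative at $x^J$, and that these points are at least $2\sigma$ apart. Let $\psi$ be a smooth bump supported on $[-1,1]$ with $\psi(0)=1$, and put
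\[
\rho_J(x)=(x-x^J)\,\psi\Big(\frac{x-x^J}{\sigma}\Big),\qquad
f_J=f-\rho_J+\frac1{S-1}\sum_{I\ne J}\rho_I .
\]
The $f_J$ average to $f$. Their first derivatives are $O(1)$ and their second derivatives are $O(1/\sigma)$. Yet every agent observes the derivative zero. Local gradients are therefore reliable only if many agents evaluate them within distance about $1/N$ of a common point.

The agents have three natural ways to arrange this. They can average their points until these are close enough. They can evaluate gradients at several candidate points. Or they can wait for the point of one leader to arrive. We will show that, in the ranges stated above, the best of the three is optimal.

\subsection{Notation}

Agents are indexed by $I$ and $J$, the dimension is $D$, and $g_J=\nabla f_J$. Norms without a subscript are Euclidean or operator norms. We write $\partial_u$ for the derivative in direction $u$ and $\mathcal P_\X$ for the projection onto $\X$. A minimizer of $f$ over $\X$ is denoted by $x^*$, and $f^*=f(x^*)$. The symbols $C,C_0,C_1,\dots$ are absolute constants, all at least one, and $C$ may change from line to line.

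Fix a $C^\infty$ function $\kappa:\R\to[0,1]$ with $\kappa(0)=1$ and $\kappa(s)=0$ for $s\ge1$. In every dimension let $\psi(y)=\kappa(\|y\|^2)$. The gradient and Hessian of $\psi$ are bounded independently of the dimension.

\subsection{Organization}

Section~\ref{sec:problem} gives the model and three algorithms. Section~\ref{sec:analysis} proves the lower bound and the matching upper bounds, and extends them to $Q$-connected networks. Section~\ref{sec:discussion} covers limitations and consequences for privacy.

\section{Problem Formulation and Algorithms}\label{sec:problem}

The agents minimize $f=\frac1S\sum_J f_J$ over the closed unit ball $\X$ of $\R^D$.

\begin{assumption}[Objective Functions]\label{as:fun}
Each $f_J:\R^D\to\R$ is continuously differentiable, and $f$ is convex.
\end{assumption}

\begin{assumption}[Gradient Boundedness]\label{as:bound}
$\|g_J(x)\|\le1$ for all $J$ and all $x\in\X$.
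\end{assumption}

\begin{assumption}[Gradient Lipschitzness]\label{as:lip}
Each $g_J$ is $N$-Lipschitz on $\X$, where $1\le N\le\infty$. The value $N=\infty$ means that the assumption is dropped.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
In every round the communication graph is undirected and connected, and it has a clique of at least $S-t$ agents. We call this clique the \emph{core} of the round. It may change between rounds.
\end{assumption}

An instance is \emph{admissible} if it satisfies Assumptions~\ref{as:fun}--\ref{as:net}. Agents know their own index and $S,t,N,D,\eps$, but they do not know the graphs in advance.

In each round an agent first makes any finite number of adaptive oracle calls. A call by $J$ at $x\in\X$ returns $f_J(x)$ and $g_J(x)$. The agent then addresses an arbitrary message to each other agent, and the messages along the edges of that round's graph are delivered. After $T$ rounds every agent outputs a point of $\X$.

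A deterministic algorithm is a \emph{$(T,M,\eps)$-algorithm} if, on every admissible instance, it makes at most $SM$ calls in total and at least $S-t$ outputs $x$ satisfy $f(x)-f^*\le\eps$. Memory, computation and message length are unrestricted, and there is no linear-span condition.

\subsection{Algorithms}\label{sec:algorithms}

All three algorithms perform $K_0=\lceil100/\eps^2\rceil$ iterations with step size $\alpha=K_0^{-1/2}$.

\paragraph{Averaging.}
Algorithm~\ref{alg:avg} is the method studied in \cite{GV}, with the fusion step repeated and stale states ignored. An agent is \emph{fresh} after a round if it had at least $S-t$ neighbors in that round, counting itself. All agents are fresh at the start. Core agents are always fresh, so each mean in line 5 is over at least $S-2t$ agents.

\begin{algorithm}[h]
\caption{Projected gradient descent with $r$ fusion rounds}\label{alg:avg}
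\begin{algorithmic}[1]
\State Every agent sets $x^J=y^J=0$.
\For{$K_0$ iterations}
\State Fresh agents set $y^J\gets y^J+x^J/K_0$, then $x^J\gets\mathcal P_\X[x^J-\alpha g_J(x^J)]$.
\For{$r$ rounds}
\State \parbox[t]{0.82\linewidth}{Fresh agents send $(x^J,y^J)$ to everyone, including themselves. Each agent that is fresh after the round adopts the mean of the pairs it received.\strut}
\EndFor
\EndFor
\State Agent $J$ outputs $y^J$.
\end{algorithmic}
\end{algorithm}

The other two algorithms exchange records. A \emph{record of length $k$} is a sequence $x_0=0,x_1,\dots,x_k$ with
\begin{equation}\label{eq:record}
x_{i+1}=\mathcal P_\X\Big[x_i-\frac{\alpha}{|H_i|}\sum_{J\in H_i}g_J(x_i)\Big]
\end{equation}
for some sets $H_i$ of at least $S-2t$ agents. An agent holding a record of length $K_0$ outputs the mean of $x_0,\dots,x_{K_0-1}$.

\paragraph{Replication.}
An iteration takes two rounds. First, those agents among $1,\dots,2t+1$ that hold a record of the current length send it to everyone. Second, every agent evaluates its gradient at the last point of each record received, and sends these records and gradients to everyone. An agent that receives at least $S-2t$ gradients for some record extends one such record by \eqref{eq:record}.

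\paragraph{Flooding.}
An iteration takes $2t+2$ rounds. The record of agent 1 is forwarded for $t+1$ rounds. The next round is the second round of Replication. Extended records are then forwarded for $t$ rounds, with each agent keeping one.

\section{Complexity Analysis}\label{sec:analysis}

We begin with two tools. The first is a consequence of Fan's theorem \cite{Fan}; see \cite[Theorem A]{CCMY} for the sharp form.

\begin{lemma}\label{lem:fan}
Suppose that finitely many closed sets cover the unit sphere of $\R^m$, and that none of them contains two antipodal points. Then some point lies in more than $m/2$ of the sets.
\end{lemma}

The second is a variant of ball carving with exponential radii \cite{Bartal}.

\begin{lemma}\label{lem:carve}
Let $Y\subset\R^m$ have at most $V$ points. Let $\mathcal H$ be a family of at most $V$ subsets of $Y$, each of which is a union of at most $a$ parts of diameter at most $\rho$. Then $Y$ can be partitioned into clusters of diameter at most $8\rho(3V)^{1/a}\ln(3V)$ so that every $H\in\mathcal H$ meets fewer than $2a$ clusters.
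\end{lemma}

\begin{proof}
Put $\lambda=4(3V)^{1/a}$. Visit the points of $Y$ in a fixed order. At each point draw an independent exponential radius of mean $\lambda\rho$, and form a cluster from the unassigned points within that radius. The probability that some radius exceeds $\lambda\rho\ln(3V)$ is at most $1/3$.

Fix $H\in\mathcal H$ and condition on the earlier steps. Let $d$ be the distance from the current center to the nearest unassigned point of $H$. The new cluster meets $H$ exactly when the radius is at least $d$. Call this a hit, and call the hit short if the radius is less than $d+\rho$. By memorylessness, a hit is short with conditional probability at most $1/\lambda$.

A hit that is not short assigns all remaining points of one part of $H$, so there are at most $a$ such hits. If there are $2a$ hits, then at least $a$ of the first $2a$ are short. This has probability at most $\binom{2a}{a}\lambda^{-a}\le1/(3V)$. A union bound over $\mathcal H$ shows that the partition has both properties with probability at least $1/3$.
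\end{proof}

We now bound how well agents can agree. They start near an unknown unit vector $v$, and each may propose $q$ points. The lemma says that a majority cannot be sure of proposing nearly the same point correlated with $v$.

\begin{lemma}[Disagreement]\label{lem:disagree}
Let $n,q,r,t'$ be positive integers, let $m=16q$, and suppose that $2m\le t'\le n/4$. Let $0<4\eta\le\delta\le1$ and $\beta\ge17mn/t'$, and put
\begin{equation}\label{eq:sigma}
\sigma=\delta\,\big(\eta\,\beta^{-r-3}\big)^6 .
\end{equation}
Consider a deterministic protocol for $n$ agents in which agent $J$ receives an input $w_J\in\R^m$, communicates for at most $r$ rounds, and then lists at most $q$ points of the unit ball of $\R^m$.

Then there are a unit vector $v$, inputs with $\|w_J-v\|\le\eta$, and undirected graphs each having a clique of $n-t'$ agents, for which the following holds. For every $y\in\R^m$, at most $n/2$ agents list a point $p$ with $\|p-y\|\le\sigma$ and $\ip vp\ge\delta$.
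\end{lemma}

The graphs in this lemma need not be connected. Connectivity is restored in Theorem~\ref{thm:lower}.

\begin{proof}
Add idle rounds so that there are exactly $r$. Let $s=\lfloor t'/(2m)\rfloor$, and divide the agents into $G=\lceil n/s\rceil$ groups of size at most $s$. Any $2m$ groups together contain at most $t'$ agents. Put $B=4G+1$. Since $t'/(4m)\le s\le t'/(2m)$, we have $32m\le B\le\beta$.

\emph{A family of executions.}
We define an execution for every $\theta\in\R^m$. For $0\le k\le r$ let $h_k=\eta B^{-k-2}$. The points of $h_k\mathbb Z$ are the \emph{level-$k$ breakpoints}. They divide $\R$ into intervals closed on the left and open on the right, whose $m$-fold products are the \emph{level-$k$ cells}. Each breakpoint receives a \emph{label} of one or two groups, which it keeps at all later levels.

Number the groups modulo $G$, and label the breakpoint $jh_0$ with group $j$. The input of an agent is obtained by rounding each coordinate of $\theta$ down to the nearest level-$0$ breakpoint labelled with its group. Thus $\|w_J-\theta\|\le Gh_0\sqrt m\le\eta$.

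Next we define round $k+1$. For each level-$k$ breakpoint $\omega$, consider the unordered pairs of distinct groups with at least one member in the label of $\omega$. List them as $\pi_1,\dots,\pi_{2G}$, with repetitions if necessary. A real number \emph{blocks} $\pi_i$ if it lies in
\[
[\,\omega-ih_{k+1},\ \omega+ih_{k+1}).
\]
Give both endpoints of this interval the label $\pi_i$. Because $B=4G+1$, this labels every new level-$(k+1)$ breakpoint exactly once, and intervals belonging to different $\omega$ are disjoint.

The graph of round $k+1$ is complete, except that all edges between two groups are removed if some coordinate of $\theta$ blocks that pair. The edges removed by one coordinate all touch a single label. Hence the agents outside some $2m$ groups form a clique, as required. The inputs and the first $k$ graphs are constant on each level-$k$ cell.

The \emph{view} of an agent consists of its input and the messages it has received, together with their senders.

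\begin{claim}[Locality]\label{cl:local}
Suppose that two level-$k$ cells share a facet at the breakpoint $\omega$. Then every agent outside the label of $\omega$ has the same view in both cells after $k$ rounds.
\end{claim}

For $k=0$ this follows from the definition of the inputs. Now take two level-$(k+1)$ cells sharing a facet at $\omega$.

If $\omega$ is new at level $k+1$, both lie in one level-$k$ cell, so all views agree after $k$ rounds. The two graphs of round $k+1$ can differ only in edges between the two groups labelling $\omega$. Only those groups can see a difference.

If $\omega$ is a level-$k$ breakpoint, the cells lie in adjacent level-$k$ cells. By induction, the views after $k$ rounds agree outside the label of $\omega$. In both cells the relevant coordinate lies in $[\omega-h_{k+1},\omega+h_{k+1})$ and blocks every $\pi_i$. The two graphs are therefore equal, and neither has an edge leaving the label. This proves the claim.

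\emph{Popular points.}
Suppose that the lemma is false. In each level-$r$ cell $\cC$ that meets the unit sphere, pick a unit vector $v$. The execution of $\cC$ violates the conclusion for this $v$. So there is a point $p_\cC$ of the unit ball with $\ip v{p_\cC}\ge\delta$ such that more than $n/2$ agents list a point within $2\sigma$ of $p_\cC$. Cells have diameter at most $\eta$, so
\begin{equation}\label{eq:corr}
\ip{\theta}{p_\cC}\ge3\delta/4\qquad\text{for all $\theta$ in the closure of $\cC$.}
\end{equation}
Let $Y$ be the set of the points $p_\cC$, and let $W=\beta^{r+3}/\eta$. At most $(2/h_r+2)^m\le W^m$ cells meet the sphere.

For each such cell, let $H_\cC$ consist of the points of $Y$ that are within $2\sigma$ of the lists of at least $n/4$ agents in the execution of $\cC$. These lists have at most $nq$ entries altogether. Hence a subset of $H_\cC$ with pairwise distances greater than $4\sigma$ has at most $4q$ points. Taking a maximal such subset shows that $H_\cC$ is a union of at most $4q$ parts of diameter at most $8\sigma$.

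Apply Lemma~\ref{lem:carve} with $V=W^m$, $a=4q=m/4$ and $\rho=8\sigma$. Every $H_\cC$ meets fewer than $m/2$ clusters. Since $W\ge256m$, the clusters have diameter at most
\[
64\sigma\cdot2W^4\cdot\ln(3W^m)\le128\,m\,W^5\sigma\le W^6\sigma/2=\delta/2 .
\]

\emph{The contradiction.}
For a cluster $Z$, let $U_Z$ be the set of unit vectors that lie in the closure of a cell $\cC$ with $p_\cC\in Z$. These closed sets cover the sphere. For any fixed $z\in Z$, \eqref{eq:corr} gives $\ip\theta z\ge\delta/4$ on $U_Z$, so $U_Z$ contains no antipodal pair. By Lemma~\ref{lem:fan}, some $\theta^*$ lies in more than $m/2$ of the sets $U_Z$. Let $\cC^*$ be the cell containing $\theta^*$.

For each of these clusters $Z$, there is a cell $\cC$ with $p_\cC\in Z$ whose closure contains $\theta^*$. We can pass from $\cC$ to $\cC^*$ across at most $m$ facets. By Claim~\ref{cl:local}, this changes the lists of at most $2m$ groups, and so of at most $t'\le n/4$ agents. Thus $p_\cC\in H_{\cC^*}$. It follows that $H_{\cC^*}$ meets more than $m/2$ clusters, which is a contradiction.
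\end{proof}

We next construct the objective functions. They contain $K$ hidden directions, and each direction can be concealed until the agents agree on a point correlated with the previous one.

Let $\delta=1/(10K^{3/2})$. Let $\xi_1,\dots,\xi_K$ be independent random variables with a fixed $C^\infty$ density supported in $[0,1]$, and define
\[
\Phi(z)=\mathbb E\max_{1\le l\le K}\big(-z_l-3l\delta+\delta\xi_l\big),\qquad z\in\R^K .
\]
This function is convex and $C^\infty$, and $-\partial_l\Phi(z)$ is the probability that term $l$ is the largest. Consequently
\begin{gather}
\|\nabla\Phi(z)\|_1=1,\qquad
\|\nabla\Phi(z)-\nabla\Phi(z')\|_1\le\frac{C_0K}{\delta}\,\|z-z'\|_\infty,\label{eq:phi1}\\
\partial_l\Phi(z)=0\quad\text{if } l\ge2\text{ and }z_{l-1}-z_l<2\delta.\label{eq:phi2}
\end{gather}
The inequality in \eqref{eq:phi1} holds because shifting $\delta\xi_l$ by $h$ changes its law by $O(|h|/\delta)$ in total variation. Under the condition in \eqref{eq:phi2}, term $l-1$ always exceeds term $l$.

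Fix integers $n$ and $m$, a number $\eta\le\delta/4$ specified in \eqref{eq:eta} below, and a number $A\ge1/\eta$. Put $\tau=A^{-2}$. \emph{Layer $l$} consists of the following data.
\begin{enumerate}[label=(L\arabic*)]
\item An $m\times D$ matrix $P_l$ whose rows are orthonormal, and orthogonal to the rows of the other layers.
\item Functions $b_{l,1},\dots,b_{l,n}:\R^D\to[-1,3]$ of class $C^\infty$ that sum to zero, vanish for $\|x\|\ge2$, and satisfy $\|\nabla b_{l,J}\|\le A$ and $\|\nabla^2b_{l,J}\|\le A^2$.
\item A unit vector $v_l\in\R^m$ and vectors $w_{l,1},\dots,w_{l,n}$ with $\|w_{l,J}-v_l\|\le\eta$.
\end{enumerate}
From these we form
\begin{align*}
e_{l,J}(x)&=b_{l,J}(x)\,\psi(P_lx/\tau)\,P_lx,\\
z_{l,J}(x)&=\ip{w_{l,J}}{P_lx+e_{l,J}(x)},\\
R_l(x)&=\sqrt{\tau^2+\|P_lx\|^2}-\tau .
\end{align*}
Given layers $1,\dots,j$ with $j\le K$, define
\begin{equation}\label{eq:F}
F^j_J(x)=\Phi\big(z_{1,J}(x),\dots,z_{j,J}(x),0,\dots,0\big)+\delta\sum_{l\le j}R_l(x)+\frac\delta2\|x\|^2 .
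\end{equation}

For every unit vector $u$ we have $0\le\partial_u^2R_l\le1/\tau$ and
\begin{equation}\label{eq:e}
\|e_{l,J}\|\le3\tau,\qquad
\|\partial_ue_{l,J}\|\le C_1,\qquad
\|\partial_u^2e_{l,J}\|\le C_1\big(1+\partial_u^2R_l\big).
\end{equation}
To check this, note that $e_{l,J}$ vanishes where $\|P_lx\|>\tau$. Elsewhere, the product rule gives $\|\partial_ue_{l,J}\|\le A\tau+C$ and
\[
\|\partial_u^2e_{l,J}\|\le A^2\tau+CA\|P_lu\|+C\|P_lu\|^2/\tau\le C\big(1+\|P_lu\|^2/\tau\big).
\]
In the same region,
\[
\partial_u^2R_l\ge\frac{\tau^2\|P_lu\|^2}{(\tau^2+\|P_lx\|^2)^{3/2}}\ge\frac{\|P_lu\|^2}{3\tau},
\]
which proves \eqref{eq:e}. The constant $C_1$ does not depend on $\eta$, so we may now set
\begin{equation}\label{eq:eta}
\eta=\frac{\delta^2}{4C_0C_1K}.
\end{equation}

\begin{lemma}[Hard functions]\label{lem:hard}
For every choice of layers, the functions \eqref{eq:F} have the following properties.
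\begin{enumerate}[label=(\alph*)]
\item The sum $\sum_{J=1}^nF^j_J$ is convex on $\R^D$.
\item On $\X$ we have $\|\nabla F^j_J\|\le C_2$ and $\|\nabla^2F^j_J\|\le C_2A^2$.
\item Let $1\le j<j'\le K$, and let $x\in\X$ satisfy $P_lx=0$ for $j<l\le j'$. If $\ip{v_j}{P_jx}<\delta$ or $b_{j+1,J}(x)=-1$, then $F^j_J$ and $F^{j'}_J$ have the same value and gradient at $x$.
\item There is $x^\circ\in\X$ such that $F^K_J(x)-F^K_J(x^\circ)\ge1/(2\sqrt K)$ for all $J$ and all $x$ with $P_Kx=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_J$ be the argument of $\Phi$ in \eqref{eq:F}. Let $\bar z$ have entries $\ip{v_l}{P_lx}$ for $l\le j$ and zero for $l>j$. Since $\tau\le\eta^2$,
\begin{equation}\label{eq:close}
\|z_J-\bar z\|_\infty\le2\eta+6\tau\le3\eta\qquad\text{for }\|x\|\le2 .
\end{equation}

(a) Where $\|x\|>2$, all $e_{l,J}$ vanish and each Hessian is positive semidefinite. Let $\|x\|\le2$. By \eqref{eq:phi1}, \eqref{eq:eta} and \eqref{eq:close},
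\[
\sum_{l\le j}\big\|\partial_l\Phi(z_J)\,w_{l,J}-\partial_l\Phi(\bar z)\,v_l\big\|
\le\eta+\frac{3C_0K\eta}{\delta}\le\frac{\delta}{C_1}.
\]
We use first the convexity of $\Phi$, and then this estimate together with \eqref{eq:e}:
\begin{align*}
\partial_u^2F^j_J
&\ge\sum_{l\le j}\ip{\partial_l\Phi(z_J)\,w_{l,J}}{\partial_u^2e_{l,J}}+\delta\Big(1+\sum_{l\le j}\partial_u^2R_l\Big)\\
&\ge\sum_{l\le j}\ip{\partial_l\Phi(\bar z)\,v_l}{\partial_u^2e_{l,J}} .
\end{align*}
The last expression sums to zero over $J$, because $\sum_Je_{l,J}$ is identically zero.

(b) By \eqref{eq:e}, $|\partial_uz_{l,J}|\le2+2C_1$ and $|\partial_u^2z_{l,J}|\le2C_1(1+A^2)$. Hence \eqref{eq:phi1} gives
\begin{align*}
|\partial_uF^j_J|&\le2+2C_1+\delta(K+1),\\
|\partial_u^2F^j_J|&\le\frac{C_0K}{\delta}(2+2C_1)^2+2C_1(1+A^2)+\delta(KA^2+1).
\end{align*}
Both bounds follow, since $\delta K\le1$ and $K/\delta\le1/\eta\le A$.

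(c) For $j<l\le j'$, the quantities $z_{l,J}$, $R_l$ and $\nabla R_l$ vanish at $x$. So the values agree, and the gradients differ by
\[
\sum_{j<l\le j'}\partial_l\Phi(z_J)\,\big(1+b_{l,J}(x)\big)\,P_l^Tw_{l,J}.
\]
The terms with $l\ge j+2$ vanish by \eqref{eq:phi2}. The term $l=j+1$ vanishes if $b_{j+1,J}(x)=-1$. In the other case $z_{j,J}(x)<\delta+3\eta<2\delta$, and the term vanishes by \eqref{eq:phi2}.

(d) Take $x^\circ=K^{-1/2}\sum_lP_l^Tv_l$. By \eqref{eq:close}, every term in the maximum defining $\Phi$ is at most $-K^{-1/2}+3\eta-2\delta\le-K^{-1/2}$ at this point. Thus $F^K_J(x^\circ)\le-K^{-1/2}+2K\delta$. If $P_Kx=0$, the last term of the maximum gives $F^K_J(x)\ge-3K\delta$. Finally, $5K\delta=1/(2\sqrt K)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $0<c_*<1<C_*$ for which the following holds. Let $1\le t\le S/8$, $0<\eps\le c_*$, $(S/\eps)^{C_*}\le N\le\infty$ and $D\ge C_*St/\eps^2$. Then every deterministic $(T,M,\eps)$-algorithm satisfies
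\[
M\ge\frac{c_*\,t}{\eps^2}
\qquad\text{or}\qquad
T\ge\frac{c_*}{\eps^2}\,\min\left\{t,\ \frac{\ln N}{\ln\big(S(1+\eps^2M)/t\big)}\right\}.
\]
This remains true if all $f_J$ are $C^\infty$ and only one agent needs to output an $\eps$-optimal point.
\end{theorem}

\begin{proof}
\emph{Parameters.}
Suppose that $M<c_*t/\eps^2$, and set
\[
K=\lfloor(5C_2\eps)^{-2}\rfloor,\quad
q=\max\{1,\lceil32M/K\rceil\},\quad
m=16q,\quad
t'=\lceil t/2\rceil,\quad
\beta=544\,Sq/t .
\]
For small $c_*$ we have $K\ge5$ and $M\le tK/4096$. Then $q\le t$. Moreover, if $q\ge2$, then $q\le t/64$ and so $2m\le t'$. Take $\delta$ and $\eta$ as above, and put
\[
r=\min\Big\{t',\ \Big\lfloor\frac{\ln N}{24\ln\beta}\Big\rfloor\Big\}.
\]
Define $\sigma$ by \eqref{eq:sigma}, and let $A=C_3Sq/\sigma$, with $C_3$ fixed below. Then $A\ge1/\eta$. Each of $q$, $\beta$, $1/\delta$ and $1/\eta$ is at most a fixed power of $S/\eps$, so $A^2\le(S/\eps)^{C_4}\beta^{12r}$. For large $C_*$ it follows that $r\ge1$ and $A^2\le N$.

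We will prove that $T>rK/4$. This gives the theorem, since $K=\Theta(\eps^{-2})$, $q\le C(1+\eps^2M)$ and $S/t\ge8$. Assume to the contrary that $T\le rK/4$.

\emph{The network.}
Designate $r-1$ agents as \emph{hubs} and give them the zero function. The other $n=S-r+1$ agents are \emph{workers}. Note that $n\ge S/2\ge4t'$. Divide the rounds into blocks of length $r$, padding the last block with idle rounds.

In round $k<r$ of a block, hub $k$ is adjacent to everyone and the other hubs have no further edges. The graph among the workers will have a clique of size $n-t'$. In round $r$ of a block, the whole graph is complete. Since $r-1+t'\le t$, Assumption~\ref{as:net} holds.

Before its own round, hub $k$ hears within the block only from hubs $1,\dots,k-1$, each in its own round. By induction, all messages that workers receive from hubs in rounds $1,\dots,r-1$ are determined by the states of the hubs at the start of the block.

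\emph{Phases.}
Order the workers' calls by round, then by agent, then by time. We build the execution in phases. A phase ends immediately after its $\lceil nq/4\rceil$-th call or at the end of the current block, whichever comes first. In phase $j$, worker $J$ is answered according to $F^j_J/C_2$. A call at $x$ in phase $j$ is \emph{live} if $\ip{v_j}{P_jx}\ge\delta$. We will ensure the following property.
\begin{quote}
$(*)$ For every $x\in\R^D$, at most $3n/4$ workers make a live call in phase $j$ within distance $\sigma$ of $x$.
\end{quote}
Layer $j$ is chosen at the start of phase $j$, in three steps.

First, choose $P_j$ as in (L1) so that it annihilates all points queried by workers so far.

Second, let $b_{1,J}=0$ if $j=1$. For $j\ge2$, put
\[
d_J(x)=\prod_p\Big(1-\psi\Big(\frac{x-p}{\sigma}\Big)\Big),\qquad
\bar d=\frac1n\sum_{J}d_J,\qquad
b_{j,J}=\frac{d_J}{\bar d}-1,
\]
where $p$ ranges over the live calls of $J$ in phase $j-1$. Property $(*)$ for that phase gives $\bar d\ge1/4$ everywhere. The $b_{j,J}$ therefore take values in $[-1,3]$. They sum to zero and vanish for $\|x\|\ge2$. Each product has at most $Sq$ factors, so the gradients and Hessians of the $b_{j,J}$ are bounded by $CSq/\sigma$ and $(CSq/\sigma)^2$. Thus (L2) holds for a suitable absolute $C_3$. Also, $b_{j,J}=-1$ at every live call of $J$ in phase $j-1$.

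By Lemma~\ref{lem:hard}(c), all earlier answers are correct for the functions $F^j_J/C_2$, whatever vectors are chosen in (L3).

Third, we choose these vectors and the graphs among the workers. If $q=1$, take any unit vector $v_j$, all $w_{j,J}=v_j$, and complete graphs. The phase has at most $\lceil n/4\rceil\le3n/4$ calls, so $(*)$ holds.

If $q\ge2$, consider the following protocol for the workers. Their current states and the messages from the hubs are fixed parts of it. On input $w$, worker $J$ continues the algorithm through the calls of the last round of the block. It answers its own calls using $F^j_J/C_2$ with $w_{j,J}=w$, which depends on no other input. It then lists $P_jx$ for its first $q$ query points $x$, or for all of them if there are fewer. To define the protocol for all inputs, we stop any worker that attempts more than $SM$ calls. This never occurs on an admissible instance.

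Apply Lemma~\ref{lem:disagree} to this protocol. Use its vector as $v_j$, its inputs as the $w_{j,J}$, and its graphs until phase $j$ ends. At most $\lceil nq/4\rceil/(q+1)\le n/4$ workers make more than $q$ calls in the phase. Every call of the remaining workers is represented in their lists. Since $P_j$ does not increase distances, the lemma with $y=P_jx$ shows that at most $n/2$ of them make a live call within $\sigma$ of $x$. This proves $(*)$.

\emph{Counting phases.}
By Lemma~\ref{lem:hard}(a)--(c), the first $j$ phases are an initial part of an execution on an admissible instance, in which worker $J$ holds $F^j_J/C_2$. They therefore contain at most $SM$ calls. A phase ended by its call limit has at least $Sq/8$ calls, so there are at most $8M/q\le K/4$ such phases. At most $\lceil T/r\rceil\le K/4+1$ phases end with a block. Hence the algorithm finishes in some phase $j\le K/2+1<K$.

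Now add layers $j+1,\dots,K$, with matrices that annihilate all of the workers' query points and all $S$ outputs. Define $b_{j+1,J}$ as above and let $b_{l,J}=0$ for $l>j+1$. In these layers take any unit $v_l$ and $w_{l,J}=v_l$. All the matrices exist as long as $D\ge Km+K\lceil nq/4\rceil+S$, which holds for large $C_*$.

Give worker $J$ the function $f_J=F^K_J/C_2$. This instance is admissible, and by Lemma~\ref{lem:hard}(c) the algorithm runs on it exactly as constructed. Every output $x$ satisfies $P_Kx=0$. Lemma~\ref{lem:hard}(d) then gives
\[
f(x)-f^*\ge\frac nS\cdot\frac1{2C_2\sqrt K}\ge\frac1{4C_2\sqrt K}>\eps ,
\]
which is a contradiction.
\end{proof}

The three terms in Theorem~\ref{thm:lower} correspond to the three algorithms of Section~\ref{sec:algorithms}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $t\ge1$ and $16t/S\le\eps\le1$. In every dimension, the following are $(T,M,\eps)$-algorithms.
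\begin{enumerate}[label=(\alph*)]
\item Averaging, for $N<\infty$, with $r=\lceil\ln(2N+1)/\ln(S/(4t))\rceil$, $T=rK_0$ and $M=K_0$. If every $f_J$ is convex, then $r=1$ suffices, even for $N=\infty$.
\item Replication, for every $N\le\infty$, with $T=2K_0$ and $M=(2t+1)K_0$.
\item Flooding, for every $N\le\infty$, with $T=(2t+2)K_0$ and $M=K_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The uniform distribution on a set $H$ of at least $S-2t$ agents is within total variation distance $2t/S$ of the uniform distribution on all agents. For $u\in\X$, the numbers $\ip{g_J(u)}{u-x^*}$ lie in $[-2,2]$. Convexity of $f$ therefore gives
\begin{equation}\label{eq:partial}
\frac1{|H|}\sum_{J\in H}\ip{g_J(u)}{u-x^*}\ge f(u)-f^*-\frac{8t}S .
\end{equation}
The same bound holds with the summands $f_J(u)-f_J(x^*)$.

(a) Let $\Omega_k$ be the convex hull of the points $x^J$ of the fresh agents at the start of iteration $k=0,1,\dots$. Let $\Delta_k$ be its diameter, and let $E_k=\max_{u\in\Omega_k}\|u-x^*\|^2$. A fusion round does not enlarge the hull, and it multiplies the diameter by at most $\nu=4t/S\le1/4$. Hence $\Delta_{k+1}\le\nu^r(\Delta_k+2\alpha)$, and so $\Delta_k\le4\alpha\nu^r$.

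For $u\in\Omega_k$ and a fresh agent $J$,
\[
\ip{g_J(x^J)}{x^J-x^*}\ge\ip{g_J(u)}{u-x^*}-(2N+1)\Delta_k\ge\ip{g_J(u)}{u-x^*}-4\alpha .
\]
If $f_J$ is convex, the left side is instead at least $f_J(u)-f_J(x^*)-\Delta_k$, and $\Delta_k\le4\alpha$ already for $r=1$.

Each point produced by the first fusion round is a mean over at least $S-2t$ fresh agents. Non-expansiveness of the projection, convexity of the squared norm and \eqref{eq:partial} give, in both cases,
\[
E_{k+1}\le E_k-2\alpha\big(f(u)-f^*-8t/S-4\alpha\big)+\alpha^2
\qquad\text{for all }u\in\Omega_k .
\]
The output of a fresh agent has the form $K_0^{-1}\sum_{k<K_0}u_k$ with $u_k\in\Omega_k$. We sum over $k$ and use $E_0\le1$. The error of this output is at most
\[
\frac1{2\alpha K_0}+\frac{9\alpha}2+\frac{8t}S=\frac5{\sqrt{K_0}}+\frac{8t}S\le\eps .
\]

(b) By \eqref{eq:partial}, the same telescoping sum shows that any record of length $K_0$ yields error at most $K_0^{-1/2}+8t/S\le\eps$. Suppose that at least $S-t$ agents hold a record of length $k$. Then one of the agents $1,\dots,2t+1$ both holds such a record and belongs to the core of the first round. At least $S-t$ agents evaluate their gradients for this record. Every core agent of the second round receives at least $S-2t$ of these gradients. So at least $S-t$ agents obtain a record of length $k+1$.

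(c) In a connected graph, forwarded information reaches a new agent in every round until all agents have it. After $t$ rounds, at least $t+1$ agents hold the record of agent 1. One of them is in the next core, so at least $S-t$ agents hold it after $t+1$ rounds. As in (b), at least $S-t$ agents then obtain an extended record. After $t$ further rounds every agent has one.
\end{proof}

\begin{corollary}\label{cor:tight}
Assume the hypotheses of Theorem~\ref{thm:lower}, and let $\eps\ge16t/S$. The following hold for deterministic $(T,M,\eps)$-algorithms.
\begin{enumerate}[label=(\alph*)]
\item If $N=\infty$, the least value of $T+M$ is $\Theta(t\eps^{-2})$.
\item If $t\le S^{0.99}$, the least value of $T+M$ is $\Theta(\eps^{-2}\min\{t,\ln N/\ln S\})$.
\item If $t>101/c_*$, the least value of $T$ subject to $M\le101\eps^{-2}$ is $\Theta(\eps^{-2}\min\{t,\ln N/\ln(S/t)\})$.
\end{enumerate}
\end{corollary}

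\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, since $\ln(S/(4t))\ge\frac12\ln(S/t)$ and $N\ge S$. For (a) and (b), either $M\ge c_*t/\eps^2$, or the denominator in Theorem~\ref{thm:lower} is at most $\ln(2S)$. For (c), the first alternative of that theorem is excluded and the denominator is at most $\ln(102S/t)$.
\end{proof}

For example, fix a small $\eps$ and take $t=\lfloor\eps S/16\rfloor$. With convex local functions, or with any fixed $N$, the cost stays bounded as $S\to\infty$. Without Assumption~\ref{as:lip}, and in high dimension, it is $\Theta(S/\eps)$.

\subsection{Extension}

The report \cite{GV} also considers $Q$-connected networks, in which at least one of any $Q$ consecutive graphs is connected. Keep the clique condition of Assumption~\ref{as:net}, and weaken connectivity in this way. Then Theorem~\ref{thm:lower} holds with $Qt$ in place of $t$ inside the minimum.

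To see this, replace $t'$ by $Qt'$ in the definition of $r$, and use $\lceil r/Q\rceil-1\le t'-1$ hubs. Hub $k$ acts in round $kQ$ of each block. The last round of the block is complete, and in all remaining rounds the hubs are isolated. The rest of the proof is unchanged.

Flooding now takes $O(Qt)$ rounds per iteration, while Averaging and Replication never use connectivity. So Corollary~\ref{cor:tight}(c) also holds with $Qt$ as the first entry of the minimum.

Finally, let $N=\infty$ and drop connectivity altogether. Since $Q$ is then arbitrary, the hypotheses of Theorem~\ref{thm:lower} force $M\ge c_*t/\eps^2$ for every finite $T$. In this case no amount of communication reduces the gradient count of Replication by more than a constant factor.

\section{Discussion}\label{sec:discussion}

Gradient Lipschitzness is what lets approximate consensus replace exact agreement when the local functions are not convex. The dependence on $N$ can be made logarithmic by repeating the fusion step. In the range of Corollary~\ref{cor:tight}, it cannot be reduced further until Replication or Flooding becomes the cheaper choice.

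The lower bound has three restrictions. First, it concerns deterministic algorithms. We make no claim for randomized ones, in which an agent can estimate $\nabla f$ at its own point by asking a random peer. Second, it needs a dimension of order $St/\eps^2$ and a value of $N$ above a large fixed power of $S/\eps$. For small $N$, accelerated methods change the dependence on $\eps$. Third, when $t>S^{0.99}$, $N$ is finite and $M$ is much larger than $\eps^{-2}$, the denominators $\ln(S/t)$ and $\ln(S(1+\eps^2M)/t)$ in our two bounds need not be of the same order. We leave that gap open.

\subsection{Privacy}

The function sharing scheme of \cite{GV} hides local objectives by adding masks that sum to zero. Our hard instances have this form, since $f_J=f+(f_J-f)$, and these masks have gradients of norm at most two on $\X$. Bounding the gradients of the masks is therefore not enough to preserve the cost of the unmasked problem. A deterministic guarantee that covers all masks must either bound their curvature as well, or pay the factor $t$ of Corollary~\ref{cor:tight}(a). This is a worst-case statement, and it does not address masks drawn from a particular distribution.

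\end{document}
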